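# An elementary proof of selection consistency for clustering stability with family data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clustering stability is the agreement between clusterings fitted to independent samples. Fang and Wang (2011) used it to select the number of clusters for family data, and derived consistency from a linearization and Bernstein's inequality for U-statistics. We give a short proof that needs neither step: the criterion is a smooth function of finitely many cell frequencies, so Chebyshev's inequality suffices. The splitting condition and the conclusion are unchanged. Two regularity conditions implicit in the original proof are made explicit, and examples show that the statement is false if either is simply omitted. A refinement shows that a much smaller validation set is often enough.

**Keywords:** Chebyshev's inequality; Consistency; Contingency table; Cross-validation; Stability.

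## 1 Introduction

Clustering stability is the agreement between the clusterings that an algorithm produces from independent samples. Wang (2010) estimated it by cross-validation and studied the consistency of the selected number of clusters, in the spirit of Yang (2007). Fang and Wang (2011) extended the method to family data, measuring agreement by a correlation. Their Theorem 1 states that the most stable number of clusters is selected with probability tending to one.

However, their proof works with pairs of subjects, which causes two difficulties. First, the sample correlation is not an average, so it is replaced by one through an expansion that is stated without proof. Second, the pairs are dependent, so a large deviation inequality for U-statistics (Janson, 2004) is invoked. In this manuscript we count subjects instead of pairs. The counts are sums over independent families and determine the sample correlation exactly, so both difficulties disappear.

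The ingredients are classical. Computing pair counts from a contingency table is standard (e.g., Hubert and Arabie, 1985), and the population version appears in Sundqvist, Chiquet, and Rigaill (2020). Gösgens, Tikhonov, and Prokhorenkova (2021) combined a variance bound with continuity to study pair-counting indices of randomly permuted clusterings. Our refinement borrows from Yang (2006) the idea, developed there for classifiers, that rare disagreements have small variance and so need less validation data.

Section 2 recalls the clustering correlation. Section 3 describes the procedure and states the theorems. Section 4 shows by example that regularity conditions are unavoidable. Some comments follow in Section 5, and the proofs are in the Appendix.

## 2 Clustering stability

We observe $n$ independent and identically distributed families. The $i$th has $n_i\ge1$ members, and $\mu=E(n_1)<\infty$. Dependence within a family is arbitrary. Let $X_i(A)$ be the number of members of the $i$th family whose phenotypes lie in a set $A$. A subject drawn at random from the population has distribution
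$$g(A)=E\{X_1(A)\}/\mu .$$
A clustering is a measurable map from the phenotype space to $\{1,\cdots,K\}$.

**Definition 1** *(Fang and Wang, 2011) Given clusterings $\psi_1$ and $\psi_2$, draw $\mathbf x$ and $\mathbf y$ independently from $g$. For $j=1,2$, put $I_j=I\{\psi_j(\mathbf x)=\psi_j(\mathbf y)\}$ and $p_j=P(I_j=1)$, and put $p_3=P(I_1=I_2=1)$. The clustering correlation is*
$$Corr(\psi_1,\psi_2)=\phi(\mathbf p)=\frac{p_3-p_1p_2}{\sqrt{p_1(1-p_1)p_2(1-p_2)}},$$
*with the value 0 when the denominator vanishes.*

Let $\mathcal P_1$, $\mathcal P_2$, and $\mathcal P_3$ be the partitions into level sets of $\psi_1$, $\psi_2$, and $(\psi_1,\psi_2)$. Each has at most $K^2$ cells, and
$$p_j=\sum_{A\in\mathcal P_j}g(A)^2,\qquad j=1,2,3. \tag{1}$$
In particular, $p_1,p_2\ge1/K$ by the Cauchy–Schwarz inequality.

## 3 Selection of the number of clusters

### 3.1 Cross-validation procedure

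Let $\Psi$ be any clustering algorithm, with its penalty parameter held fixed. The candidates are $K=2,\cdots,K_{\max}$, where $K_{\max}$ is a constant.

*Step 1.* Independently of the data, divide the families into two training sets of size $m$ and a validation set of size $v=n-2m$.

*Step 2.* For each $K$, fit $\psi_1$ and $\psi_2$ by applying $\Psi$ to the two training sets. Let $\widehat s_K$ be the sample correlation of $I_1$ and $I_2$ over all pairs of distinct validation subjects.

*Step 3.* Let $\widehat K$ be any maximizer of $\widehat s_K$.

Suppose that the validation set has $l$ subjects, of whom $N(A)$ lie in $A$. Counting the pairs in each cell, including pairs of relatives, gives the exact formula
$$\widehat s_K=\phi(\widehat{\mathbf p}),\qquad \widehat p_j=\sum_{A\in\mathcal P_j}\frac{N(A)\{N(A)-1\}}{l(l-1)},\qquad j=1,2,3. \tag{2}$$

### 3.2 Selection consistency

Write $\rho_K=Corr(\psi_1,\psi_2)$ for the clusterings fitted with $K$ clusters. Like $\mathbf p$, it is a function of the training sets. The first two assumptions are those of Fang and Wang (2011), with the exact rate of Yang (2007) written out. They single out the most stable candidate $K_0$.

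**Assumption 1** For each $K$, there are positive numbers $r_{m,K}\to0$ with $1-\rho_K=O_p(r_{m,K})$. Moreover, each $\epsilon>0$ admits a $\gamma>0$ such that $P(1-\rho_K\ge\gamma r_{m,K})\ge1-\epsilon$ for all large $m$.

**Assumption 2** Each $\epsilon>0$ admits a $\delta>0$ such that, for all large $m$ and all $K\ne K_0$,
$$P\{1-\rho_K>(1+\delta)(1-\rho_{K_0})\}>1-\epsilon .$$

The original proof also applies an exponential bound whose constant involves neither the family sizes nor the variances $p_j(1-p_j)$. That bound is one for bounded kernels, so it tacitly treats the sizes as bounded and the variances as bounded away from zero. We require less.

**Assumption 3** (a) $E(n_1^2)<\infty$. (b) $1/(1-p_j)=O_p(1)$ for $j=1,2$ and each $K$.

Part (b) says that the mass of the largest fitted cluster stays away from one in probability. Other clusters may be small or empty. Put $r_m=\min_{K\ne K_0}r_{m,K}$.

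**Theorem 1** *Under Assumptions 1–3, if $m\to\infty$ and $(n-2m)r_m^2\to\infty$, then $P(\widehat K=K_0)\to1$.*

The proof, given in the Appendix, compares (1) with (2).

*Remark 1:* The original expansion replaces the sample means and variances in $\widehat s_K$ by population values, with a stated remainder of $O_p(v^{-1})$. If $\psi_1=\psi_2$, the sample correlation is 1, while the leading term is $1+(1-2p_1)(\widehat p_1-p_1)/\{p_1(1-p_1)\}$. The remainder can therefore be of order $v^{-1/2}$. Our proof does not use this expansion.

Both parts of Assumption 3 can be relaxed when more is known about the families. Call the family size *uninformative* if $E\{X_1(A)\mid n_1\}=n_1g(A)$ for all $A$. This holds when each member has distribution $g$ whatever the size of the family.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let the family size be either bounded, or uninformative with finite mean. Let $q_m\in(0,1]$ be numbers such that $q_m/(1-p_j)=O_p(1)$ for $j=1,2$ and each $K$. If $m\to\infty$ and $(n-2m)q_mr_m\to\infty$, then $P(\widehat K=K_0)\to1$.*

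With $q_m=r_m$, this is the original splitting condition, and the mass outside the largest cluster may vanish as fast as $r_m$. With $q_m=1$, the square disappears from the condition. For example, if $r_m=m^{-1/2}$, Theorem 1 requires $v/n\to1$, whereas Theorem 2 allows three parts of equal size.

*Remark 2:* Theorem 2 and the examples use the familiar fact that a squared correlation is the product of two regression slopes. Let $a,b,c,d$ be the probabilities that $(I_1,I_2)$ equals $(1,1),(1,0),(0,1),(0,0)$, and put
$$e_1=\frac b{a+b}+\frac c{c+d},\qquad e_2=\frac c{a+c}+\frac b{b+d},\qquad e=e_1+e_2 .$$
Then $1-e_j=(ad-bc)/\{p_j(1-p_j)\}$ has the sign of $\rho=\phi(\mathbf p)$, and $\rho^2=(1-e_1)(1-e_2)$. Since $e_1,e_2\ge0$, we have $\rho\to1$ if and only if $e\to0$, and in that case
$$1-\rho=e/2+O(e^2). \tag{3}$$

## 4 Two counterexamples

To examine the role of Assumption 3, we construct algorithms that satisfy Assumptions 1 and 2 and the splitting condition of Theorem 1, but have $P(\widehat K=K_0)\to0$.

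Take $K_{\max}=3$, $r=m^{-1/3}$, and $v=\lceil r^{-2}\sqrt{\log m}\,\rceil$, so that $vr^2\to\infty$. Let $w$ be a positive integer-valued function on $(0,1)$, and let $\mu=1/\int_0^1w(z)^{-1}dz$. The $i$th family has $w(Z_i)$ members, all with phenotype $Z_i$, where $Z_i$ has density $\mu/w$ and distribution function $F$. Then $g$ is uniform on $(0,1)$.

From its training set the algorithm computes the uniform variable $U=F(\max_iZ_i)^m$, and cuts $(0,1)$ into intervals at points depending on $U$. Let $W=|U_1-U_2|$ be the distance between the two values of $U$. Its law is continuous and does not depend on $m$.

In each case below, $\psi_1$ and $\psi_2$ differ in only one cut. If that cut moves by $h$, and the two cells adjoining the disputed interval have total length $\beta$, then $b+c=2h\beta$. In each case also $p_1\sim p_2$ and $1-p_1\sim1-p_2$, so (3) gives $1-\rho_K\sim h\beta/\{p_1(1-p_1)\}$.

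For $K=2$, cut at $1/2+r^2U$. Then $1-\rho_2\sim4r^2W$. In both examples $w$ is bounded near $1/2$, so the disputed interval contains a validation subject with probability tending to one. Hence $P(\widehat s_2<1)\to1$.

*Example 1 (only Assumption 3(b) fails).* Let $w\equiv1$ and $q=r/\log m$. For $K=3$, cut at $q/2$ and $q(1+rU)$. Then $1-p_j\sim2q$ and $1-\rho_3\sim rW/2$. The expected number of validation subjects in $[q,q+qr]$ is $vqr\to0$. Since $vq\to\infty$, all three clusters are represented with probability tending to one.

*Example 2 (only Assumption 3(a) fails).* Let $w(z)=\lceil z^{-1}\log(1/z)\rceil$, so that $E(n_1^\alpha)=\mu\int_0^1w(z)^{\alpha-1}dz$ is finite for every $\alpha<2$. For $K=3$, cut at $rU$ and $1/2$. Then $p_j\to1/2$ and $1-\rho_3\sim2rW$. The expected number of validation families in $(0,r]$ is at most $v\mu r^2/\log(1/r)\to0$.

In both examples, Assumptions 1 and 2 hold with $K_0=2$, $r_{m,2}=r^2$, and $r_{m,3}=r$. Yet, with probability tending to one, the two indicator vectors for $K=3$ are identical and nonconstant. Then $\widehat s_3=1>\widehat s_2$, so $P(\widehat K=3)\to1$.

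## 5 Discussion

We have derived selection consistency from the variances of the cell counts. The proof of Theorem 1 uses only the lower bound in Assumption 1, so it also covers competitors whose correlations do not tend to one.

Both proofs show that $K_0$ wins strictly with probability tending to one. By a union bound, the conclusions therefore hold for averaging or voting over any fixed number of splittings. The proofs also apply to any fixed number of algorithms with boundedly many clusters. This includes the comparison of three penalty parameters on which Theorem 2 of Fang and Wang (2011) rests.

Finally, we do not claim the original statement with no regularity condition at all, because Section 4 disproves it. Example 2 shows that no moment of order below two suffices for general families. Example 1 shows that, under the original splitting condition, the choice $q_m=r_m$ in Theorem 2 cannot be lowered even to $r_m/\log m$.

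## Appendix

**Proof of Theorem 1.** Fix $K$, and let $A$ be a cell of some $\mathcal P_j$ or the whole space. Given the training sets, $N(A)$ is a sum of $v$ independent variables with mean $\mu g(A)$ and variance at most $E(n_1^2)$. By Chebyshev's inequality,
$$N(A)/v=\mu g(A)+O_p(v^{-1/2}),\qquad l/v=\mu+O_p(v^{-1/2}).$$
Substituting in (2) and comparing with (1) gives $\widehat{\mathbf p}-\mathbf p=O_p(v^{-1/2})$.

By Assumption 3(b) and $p_1,p_2\ge1/K$, both $\mathbf p$ and $\widehat{\mathbf p}$ lie in the box $[\kappa,1-\kappa]^2\times[0,1]$ with probability as close to one as desired, for a small fixed $\kappa>0$ and all large $m$. On this box $\phi$ is smooth, hence Lipschitz. Since $vr_m^2\to\infty$,
$$\widehat s_K-\rho_K=O_p(v^{-1/2})=o_p(r_m)\qquad\text{for every }K. \tag{4}$$

Now let $K\ne K_0$ and $\epsilon>0$. By Assumptions 1 and 2, for large $m$ we have, with probability at least $1-2\epsilon$,
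$$\rho_{K_0}-\rho_K\ \ge\ \frac{\delta}{1+\delta}(1-\rho_K)\ \ge\ \frac{\delta\gamma}{1+\delta}\,r_m . \tag{5}$$
By (4) and (5), $\limsup P(\widehat s_K\ge\widehat s_{K_0})\le2\epsilon$. As $\epsilon$ is arbitrary and there are finitely many $K$, the theorem follows. ■

**Proof of Theorem 2.** We repeat the argument with relative errors. Put $\eta=q_mr_m\to0$ and $t=(v\eta)^{1/2}\to\infty$. For bounded $x\ge0$, write $\widehat x\approx x$ if $(\widehat x-x)/(x+\eta)\to0$ in probability. This relation is preserved by finite sums. It is also preserved by products, because $(x+\eta)(y+\eta)=xy+O(\eta)$.

Fix $K$, and split each validation count $X_i(A)$ according to whether $n_i\le t$. Given the training sets, the part with $n_i\le t$ has second moment at most $t\mu g(A)$. The other part has mean $g(A)E(n_1;n_1>t)$ if the size is uninformative, and vanishes for large $m$ if the size is bounded. Hence, conditionally on the training sets and for large $m$,
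$$E\left|\frac{N(A)}v-\mu g(A)\right|\le\sqrt{\frac{t\mu g(A)}v}+2g(A)E(n_1;n_1>t)\le\left\{\sqrt{\frac\mu t}+2E(n_1;n_1>t)\right\}\{g(A)+\eta\},$$
where we used $t/v=\eta/t$. The first factor on the right is nonrandom and tends to zero. By Markov's inequality, $N(A)/(v\mu)\approx g(A)$, and in particular $l/(v\mu)\to1$ in probability.

Since $1/v=o(\eta)$, it follows that for all $A,B\in\mathcal P_3$,
$$\frac{N(A)\{N(B)-I(A=B)\}}{l(l-1)}\approx g(A)g(B).$$
The left side is the fraction of ordered pairs of distinct validation subjects in $A\times B$, a set on which $(I_1,I_2)$ is constant. Summing, the sample versions of $a,b,c,d$ satisfy $\widehat a\approx a,\cdots,\widehat d\approx d$.

Let $x/y$ be any of the four fractions making up $e$. Its denominator is $p_j$ or $1-p_j$ with $j\in\{1,2\}$, so $\eta/y=O_p(r_m)$. Thus $\widehat y/y\to1$ in probability, and $\widehat x/\widehat y=x/y+o_p(x/y+r_m)$. Adding the four fractions gives $\widehat e=e+o_p(e+r_m)$.

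By Assumption 1 and Remark 2, $e\to0$ in probability, and hence so does $\widehat e$. Applying (3) to both the population and the sample,
$$\widehat s_K-\rho_K=o_p(1-\rho_K+r_m)\qquad\text{for every }K.$$
For $K\ne K_0$, on the event (5), each of $1-\rho_K$, $1-\rho_{K_0}$, and $r_m$ is at most a constant multiple of the gap $\rho_{K_0}-\rho_K$. Both estimation errors are therefore $o_p(1)$ times the gap on that event. So $\limsup P(\widehat s_K\ge\widehat s_{K_0})\le2\epsilon$, and we conclude as before. ■
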